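# The Cost of Bounding Ambiguity in Emerson-Lei and Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-automaton is *$k$-ambiguous* if no word has more than $k$ accepting runs. We determine, for every $k$ and up to a constant factor in the exponent, how many states are needed to make a transition-based Emerson-Lei automaton (TELA) $k$-ambiguous. The input is a TELA in disjunctive normal form with $n\ge2$ states, $m$ disjuncts and at most $n$ Inf-atoms per disjunct, over an arbitrary alphabet. The logarithm of the worst-case number of states is $\Theta(\log m+\frac mk\,n\log n)$ for $k\le m$, it is $\Theta(\log m+n\log\frac{2mn}k)$ for $m\le k\le mn$, and it is $\Theta(\log m+n)$ for larger $k$. The lower bounds hold whichever Emerson-Lei condition the output uses. For Büchi automata and $k\le n$ the cost is $2^{\Theta(n\log(2n/k))}$. Hence allowing $n^{1-\varepsilon}$ accepting runs saves only a constant factor in the exponent over determinization, and $2^{O(n)}$ states suffice only if $\Omega(n)$ runs are allowed. For TELA with arbitrary formulas, every translation with single-exponentially many states has at least exponential ambiguity.

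## 1 Introduction

Probabilistic verification against ω-regular properties is usually done with automata whose nondeterminism is restricted. Deterministic automata always work, but they are large: a Büchi automaton with $n$ states may need $2^{\Theta(n\log n)}$ deterministic states [21]. Two weaker restrictions are in common use. *Limit-deterministic* automata restrict where choices are made [6]. *Unambiguous* automata allow only one accepting run per word, and Markov chains can be checked against unambiguous Büchi automata in polynomial time [3]. The second approach extends to $k$-ambiguous automata, at a cost that grows with $k$ [14].

The choice of restriction matters more when the acceptance condition is succinct. Emerson-Lei conditions [8], which underlie the HOA format [2], are Boolean combinations of Büchi and co-Büchi conditions. John, Jantsch, Baier and Klüppelholz [11] split a TELA into its $m$ disjuncts and determinize each one. The *product* of the resulting automata is deterministic and has double-exponential size. Their *sum* is limit-deterministic and has single-exponential size, but a word can have $m$ accepting runs in it, and $m$ can be exponential in the length of the formula.

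This raises the question of whether the saving must be paid for in ambiguity, and at what rate. The question already arises for a single Büchi condition. There, $2^{O(n\log n)}$ states give one accepting run [12], and $3^n$ states give at most $n$ accepting runs [17].

**Contribution.** Let $S(n,m,k)$ be the worst-case number of states of a $k$-ambiguous TELA for a given TELA in disjunctive normal form with $n\ge 2$ states, $m$ disjuncts and at most $n$ Inf-atoms per disjunct. We prove (Thm. 6.1):

$$\log S(n,m,k)=\begin{cases}\Theta\big(\log m+\tfrac mk\, n\log n\big)&\text{if } k\le m,\\[2pt] \Theta\big(\log m+n\log\tfrac{2mn}{k}\big)&\text{if } m\le k\le mn,\\[2pt] \Theta(\log m+n)&\text{if } k\ge mn.\end{cases}$$

In the first range a sum of $k$ products attains the bound. For the other two we introduce a *window construction* (Sec. 3).

The lower bound in the first range comes from a way of combining accepting runs on different words into accepting runs on one word (Sec. 4). Used directly, it gives an exponent that decays like $1/k$. Our main technical result is that the true decay is only logarithmic once $k\ge m$ (Thm. 5.6). Its proof finds a permutation group inside any $k$-ambiguous automaton and uses commutators in the alternating group $A_5$.

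As a consequence, making Büchi automata $k$-ambiguous costs $2^{\Theta(n\log(2n/k))}$ states for all $k\le n$, already over four letters (Cor. 6.2). So the linear ambiguity in [17] is necessary for any translation with $2^{O(n)}$ states. Finally, there are three-state TELA with formulas of length $2r+1$ for which $k$-ambiguous automata need $2^{2^r/(3k)}$ states (Cor. 6.3). Unlike limit-determinization, disambiguation of TELA is therefore double-exponential.

**Related work.** Kähler and Wilke [12] disambiguate Büchi automata with $O((3n)^n)$ states, and this was improved to $O(n(0.76n)^n)$ in [13]. Alternating weak automata are treated in [16]. The closest work is that of Löding and Pirogov [17]. Besides the $3^n$ construction, they derive from Leung's theorem [15] a lower bound of $2^n-1$ for every finite $k$. We know of no published lower bound beyond $2^{\Omega(n)}$ for any $k$. On finite words, Leung's theorem and the subset construction show that the worst case does not depend on $k$. Hierarchies for particular languages are studied in [10]. The double-exponential lower bound for TELA in [19] concerns complementation (see also [9]). It applies to determinization because deterministic TELA can be complemented by negating their formula, which fails for unambiguous ones.

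Several of our tools are borrowed.

- The window construction builds on the reduced split trees of [12], their encoding in [17], per-node counters as in [20], and breakpoints [18].
- Letters that describe graphs, and the modification of runs without changing what they visit infinitely often, are used as in [21].
- Lemma 4.4 uses the Caro–Wei proof of Turán's theorem [1].
- Groups in the minimal ideal of a monoid of relations are a standard tool in the theory of codes [5].
- Shrinking the support of a permutation by commutators goes back to Bochert [7], and the use of $A_5$ is inspired by Barrington [4].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, permutations act on the right, and the constants hidden in $O,\Omega,\Theta$ are absolute.

**Automata.** A TELA $\mathcal A=(Q,\Sigma,\delta,I,\alpha)$ has finite sets of states, letters and transitions, a set $I\subseteq Q$ of initial states, and an acceptance condition $\alpha$. Each transition has a source, a letter and a target. Parallel transitions are allowed. The condition $\alpha$ is a positive Boolean combination of atoms $\mathrm{Inf}(T)$ and $\mathrm{Fin}(T)$ with $T\subseteq\delta$, and its *length* is its number of atoms.

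A set $X\subseteq\delta$ satisfies $\mathrm{Inf}(T)$ if it meets $T$, and $\mathrm{Fin}(T)$ otherwise. It is *accepting* if it satisfies $\alpha$. A *run* is an infinite path that starts in $I$. It is accepting if the transitions it takes infinitely often form an accepting set. The language $\mathcal L(\mathcal A)$ consists of the labels of accepting runs. A *cycle on $u$ at $p$* is a path from $p$ to $p$ with label $u$.

A TELA is in *disjunctive normal form* (DNF) if
$$\alpha=\bigvee_{j\le m}\Big(\mathrm{Fin}(T^j_0)\wedge\bigwedge_{1\le i\le \ell_j}\mathrm{Inf}(T^j_i)\Big)\qquad\text{with all }\ell_j\ge1.$$
It is a *generalized Büchi automaton* (GBA) if $\alpha$ is a conjunction of Inf-atoms, and a *Büchi automaton* if $\alpha$ is one Inf-atom. We use the following facts.

**Proposition 2.1** ([11, Secs. 3 and 4], using [20]). *Let $\mathcal A$ be a TELA in DNF with $n\ge2$ states, $m$ disjuncts and at most $\ell$ Inf-atoms per disjunct.*

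1. *$\mathcal L(\mathcal A)$ is the union of the languages of $m$ GBA, each with $2n$ states and at most $\ell$ Inf-atoms.*
2. *$\mathcal A$ has an equivalent deterministic TELA with $2^{O(mn\log(n\ell))}$ states.*

**Ambiguity.** A TELA is *$k$-ambiguous* if every word has at most $k$ accepting runs. The *sum* of several TELA is their disjoint union, in which a run is accepting if it is accepting in its own component. Under sums, the numbers of states and of accepting runs add up.

**Definition 2.2.** $S(n,m,k)$ is the least $N$ with the following property. Every TELA in DNF with at most $n$ states, at most $m$ disjuncts and at most $n$ Inf-atoms per disjunct, over any alphabet, has an equivalent $k$-ambiguous TELA with at most $N$ states.

## 3 From TELA to $k$-Ambiguous Automata

### 3.1 Sums of products

Suppose that $k\le m$. We divide the disjuncts into $k$ groups of size at most $\lceil m/k\rceil$, apply Prop. 2.1(2) to each group, and take the sum. Each summand contributes at most one run.

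**Proposition 3.1.** *For $\mathcal A$ as in Prop. 2.1 and $k\le m$, there is an equivalent $k$-ambiguous TELA with $k\cdot2^{O((m/k)\,n\log(n\ell))}$ states.*

### 3.2 The window construction

If $k>m$, then each disjunct may contribute several runs. Fix a GBA $\mathcal G=(Q,\Sigma,\delta,I,\bigwedge_{0\le i<\ell}\mathrm{Inf}(T_i))$ with $n$ states and $I\neq\varnothing$. Let $\theta(P,a)$ be the set of $a$-successors of $P\subseteq Q$, and let $\theta_i(P,a)$ be the set of those reached by a transition in $T_i$.

A *node* is a triple $(L,R,i)$ with $L\subsetneq R\subseteq Q$ and $0\le i<\ell$. Its *label* is $R\setminus L$. For a letter $a$ put $M=\theta(L,a)\cup\theta_i(R,a)$. The *left* and *right $a$-child* of the node are
$$\big(\theta(L,a),\,M,\,(i+1)\bmod\ell\big)\qquad\text{and}\qquad\big(M,\,\theta(R,a),\,i\big).$$
Each child exists only if its label is nonempty. The *split tree* of an infinite word has the root $(\varnothing,I,0)$, and each level consists of the children of the previous level under the next letter.

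By induction, the nodes of a level, read from left to right, satisfy $\varnothing=L_1\subsetneq R_1=L_2\subsetneq R_2=\cdots$, and the last set consists of all reachable states. So a level has at most $n$ nodes, and the tree has at most $n$ infinite branches. We call a branch *accepting* if it moves to a left child infinitely often.

**Lemma 3.2.** *A word is in $\mathcal L(\mathcal G)$ if and only if its split tree has an accepting branch.*

Following one branch gives the construction of [17]. We follow up to $g$ neighbouring branches, and accept if only the last one is accepting.

**Definition 3.3 (window automaton).** Let $g\ge1$. A *window* is a tuple $u=(u_1,\dots,u_r)$ of nodes $u_j=(L_j,R_j,i_j)$ with $1\le r\le g$, such that $u_j=u_{j+1}$ or $R_j\subseteq L_{j+1}$ for all $j<r$. Its list of *gaps* $\Gamma(u)$ consists of the pairs
$$(C_1,D_1)=\begin{cases}(\varnothing,L_1)&\text{if }r<g,\\(L_1,L_1)&\text{if }r=g,\end{cases}\qquad (C_j,D_j)=(R_{j-1},\,R_{j-1}\cup L_j)\ \text{ for }2\le j\le r.$$
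The automaton $\mathcal W_g$ is defined as follows.

- A state consists of a window of some length $r$ and a stored list of sets $C_1\subseteq D_1\subseteq\dots\subseteq C_r\subseteq D_r$.
- For each $r\le g$ there is one initial state $(u,\Gamma(u))$, where $u$ consists of $r$ copies of the root.
- On reading $a$, the automaton replaces each $u_j$ by one of its $a$-children so that the result $u'$ is a window. It applies $\theta(\cdot,a)$ to all stored sets. If now $C_j=D_j$ for all $j$, then the transition is a *breakpoint* and the stored list is replaced by $\Gamma(u')$.
- A run is accepting if three conditions hold. It has infinitely many breakpoints. The node $u_r$ moves left infinitely often. Only finitely often does some $u_j$ with $j<r$ move left or equal $u_{j+1}$.

**Theorem 3.4.** *$\mathcal W_g$ is equivalent to $\mathcal G$, is $\lceil n/g\rceil$-ambiguous, and has at most $g\,\ell^g(2g+1)^{2n}$ states.*

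We apply this to the $m$ automata of Prop. 2.1(1) and take the sum.

**Corollary 3.5.** *For $\mathcal A$ as in Prop. 2.1 and $k\ge m$, there is an equivalent $k$-ambiguous TELA with at most $m\,g\,\ell^g(2g+1)^{4n}$ states, where $g=\lceil 2n/\lfloor k/m\rfloor\rceil$.*

## 4 Lower Bounds via Hidden Tests

In Secs. 4 and 5, $\mathcal U$ is a $k$-ambiguous TELA with $N$ states. We may assume that each of its states lies on an accepting run.

### 4.1 Profiles and nested words

The *profile* of a finite path of $\mathcal U$ is the triple $(p,X,q)$ of its first state, its set of transitions and its last state. Replacing segments of a run by segments with the same profiles does not affect acceptance. The profiles of a word are the profiles of the paths it labels. We write $u\equiv v$ if $u$ and $v$ have the same profiles. This is a congruence of finite index. Hence there is a $\kappa\ge1$ such that $u^\sharp:=u^\kappa$ satisfies $u^\sharp u^\sharp\equiv u^\sharp$ for all words $u$.

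**Definition 4.1.** For a finite sequence $s$ of words, the *nested word* $e(s)$ is empty if $s$ is empty, and otherwise is given by
$$e(s,a)=\big(e(s)\,a\,e(s)\big)^\sharp .$$
A state is a *centre* of $s$ if it has a cycle on $e(s')$ for every prefix $s'$ of $s$, including $s$ itself.

**Lemma 4.2.** *For every profile $(p,X,q)$ of $e(s)$ there is a path on $e(s)e(s)$ with the same profile whose middle state is a centre of $s$. The cycles at this centre can be chosen to use only transitions in $X$.*

### 4.2 Tests

**Definition 4.3.** A *test* for a language $L$ consists of nonempty words $B$ and $B_v$, where $v$ ranges over a finite nonempty set $V$, such that for each $v$:

1. every infinite product of blocks $B$ and $B_v$ with infinitely many blocks $B_v$ is in $L$;
2. no word in $\{B,B_v\}^*B^\omega$ is in $L$.

The test is *$\varepsilon$-hidden* if every profile of $B$ is a profile of $B_v$ for all but at most $\varepsilon|V|$ indices $v$.

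If a test is hidden, then a run that accepts because of $B_v$ overlooks most of the other blocks $B_u$. Many such runs can therefore be placed on one word.

**Lemma 4.4.** *If $\mathcal L(\mathcal U)$ has an $\varepsilon$-hidden test, then $3\varepsilon\cdot\min(k,N)\ge1$.*

### 4.3 Fewer runs than disjuncts

**Definition 4.5.** The TELA $\mathcal A_{n,m}$ has $n$ states, all of them initial, and two kinds of letters.

- For states $p\ne q$ and $j\in[m]$, the letter $\langle p\to q\rangle_j$ has a self-loop at every state and one further transition from $p$ to $q$. This transition has *colour* $j$.
- The letter $\langle p\rangle$ *clears* $p$: it has a self-loop at every state except $p$, and no other transition.

Self-loops have no colour. With $T_j$ the set of transitions of colour $j$, the acceptance condition is $\bigvee_{j\le m}\big(\mathrm{Fin}(\bigcup_{i\ne j}T_i)\wedge\mathrm{Inf}(T_j)\big)$.

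A *$j$-path* is a path that uses only self-loops and transitions of colour $j$. So a run is accepting if it changes state infinitely often and is eventually a $j$-path for some $j$. For $m=1$ this is a Büchi condition.

**Proposition 4.6.** *Let $\mathcal L(\mathcal U)=\mathcal L(\mathcal A_{n,m})$, and let $b\ge1$ be an integer with $2^b\le n$. Then*
$$3\min(k,N)\log N\ \ge\ m\,b\,(n-2^b+1).$$

This gives $\log N=\Omega(\frac mk\,n\log n)$, which matches Prop. 3.1. For larger $k$ it is weak. With $m=1$, it gives no more than $2^{\Omega(n)}$ once $k\ge\log n$. The test used in its proof allows $k$ runs to divide the states of $\mathcal A_{n,m}$ among themselves.

## 5 More Runs than Disjuncts

We now prevent this division of work. We first show that some runs must follow many *tracks* of $\mathcal A_{n,m}$ through a long word. We then let a constant fraction of all states of $\mathcal A_{n,m}$ serve exactly these tracks.

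Throughout this section, $n\ge22$ and $\mathcal L(\mathcal U)=\mathcal L(\mathcal A_{n,m})$.

### 5.1 Tracks

Let $K=\lfloor n/22\rfloor$ and $c=\lfloor n/10\rfloor$. As $11K+5c\le n$, we can name distinct states of $\mathcal A_{n,m}$
$$z_t,\quad x_{t,a},\quad x'_{t,a},\quad y_{i,a}\qquad(t\in[K],\ i\in[c],\ a\in[5]).$$
A *track* is a pair $\tau=(j,t)\in[m]\times[K]$.

**Definition 5.1.** Let $\sigma$ assign a permutation $\sigma_\tau\in A_5$ to each track $\tau$. A word $w$ is *valid with value $\sigma$* if none of its letters mentions a state $z_t$ and, for all tracks $\tau=(j,t)$ and all $a\in[5]$:

- some $j$-path on $w$ leads from $x_{t,a}$ to $x_{t,a\sigma_\tau}$;
- every $j$-path on $w$ from $x_{t,a}$ ends in that state or in a state $x_{t',a'}$ with $t'<t$.

The value $\mathrm{val}(w)$ of a valid word is unique. Valid words are closed under concatenation, and their values multiply.

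Let $\mathit{back}$ be the word that clears all states $x_{t,a}$ and $y_{i,a}$, then lists all letters $\langle x'_{t,a}\to x_{t,a}\rangle_j$, and then clears all states $x'_{t,a}$. Listing all letters $\langle x_{t,a}\to x'_{t,a\sigma_{(j,t)}}\rangle_j$ and appending $\mathit{back}$ gives a valid word with value $\sigma$. So every value occurs.

### 5.2 A group acting on the states of $\mathcal U$

Let $\mathrm{rel}(w)$ be the set of pairs of states of $\mathcal U$ that are joined by a path on $w$. The pairs $(\mathrm{rel}(w),\mathrm{val}(w))$ for valid $w$ form a finite monoid $\mathbb M$. As in every finite monoid, the minimal ideal of $\mathbb M$ contains an idempotent $\iota$, and $G=\iota\,\mathbb M\,\iota$ is a group with unit $\iota$.

Choose a valid word $f_0$ with image $\iota$ and put $f=f_0^\sharp$. Then $f$ also has image $\iota$, its value is trivial, and $ff\equiv f$. For valid $w$ let $\widehat w\in G$ be the image of $fwf$. It has the same value as $w$. So for each track $\tau$, the $\tau$-component of the value is a surjective homomorphism $\mathrm{val}_\tau:G\to A_5$.

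Let $F$ be the set of states of $\mathcal U$ that have a cycle on $f$.

**Lemma 5.2.** *For every $p\in F$ and valid $w$ there is exactly one path on $fwf$ from $p$ into $F$. Its last state $p\cdot\widehat w$ depends only on $p$ and $\widehat w$, and this defines an action of $G$ on $F$.*

We say that an orbit $O$ of this action *follows* a track $\tau$ if every $\gamma\in G$ that fixes $O$ pointwise has $\mathrm{val}_\tau(\gamma)=1$. In other words, the action on $O$ determines the value on $\tau$. Lemma 4.4 forces some orbit to follow many tracks.

**Lemma 5.3.** *Some orbit follows at least $mK/(3k)$ tracks.*

The next lemma shows that a track cannot be followed by a small part of an orbit alone.

**Lemma 5.4.** *If $O$ follows $\tau$ and $\mathrm{val}_\tau(\gamma)\ne1$, then $\gamma$ moves more than $|O|/4$ states of $O$.*

### 5.3 The cost of following many tracks

Given $g$ tracks, we assign each of the $c$ registers $(y_{i,1},\dots,y_{i,5})$ to one of them. Each track is copied into all its registers, but only one of these passes it on. The others feed into lower tracks or into other colours. Unless $\mathcal U$ can store a constant fraction of the $c\log g$ bits of the assignment, most states of an orbit fail to notice when a different register is used. This contradicts Lemma 5.4.

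**Lemma 5.5.** *If some orbit follows $g$ tracks, where $1\le g\le c/2$, then $N\ge g^{c/32}/2^c$.*

Lemmas 5.3 and 5.5 together give the main lower bound.

**Theorem 5.6.** *For $n\ge22$, every $k$-ambiguous TELA equivalent to $\mathcal A_{n,m}$ has at least*
$$\Big(\tfrac12\,g^{1/32}\Big)^{\lfloor n/10\rfloor}\ \text{ states, where }\ g=\min\Big(\Big\lfloor \frac n{20}\Big\rfloor,\ \Big\lceil\frac{m\lfloor n/22\rfloor}{3k}\Big\rceil\Big).$$

## 6 Size versus Ambiguity

The bounds of the previous sections, together with Leung's theorem for very large $k$, cover all parameters.

**Theorem 6.1.** *For all $n\ge2$ and $m,k\ge1$,*
$$\log S(n,m,k)=\begin{cases}\Theta\big(\log m+\tfrac mk\, n\log n\big)&\text{if } k\le m,\\[2pt] \Theta\big(\log m+n\log\tfrac{2mn}{k}\big)&\text{if } m\le k\le mn,\\[2pt] \Theta(\log m+n)&\text{if } k\ge mn.\end{cases}$$
*The lower bounds already hold for TELA with one Inf-atom per disjunct.*

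For Büchi automata, the upper bound needs no general acceptance condition and the lower bound needs no large alphabet.

**Corollary 6.2.** *Let $n\ge2$ and $1\le k\le n$. Every Büchi automaton with $n$ states has an equivalent $k$-ambiguous Büchi automaton with $2^{O(n\log(2n/k))}$ states. For some Büchi automaton with $n$ states and at most four letters, every equivalent $k$-ambiguous TELA has $2^{\Omega(n\log(2n/k))}$ states.*

If the input need not be in DNF, then exponentially many disjuncts fit into an automaton of linear total size.

**Corollary 6.3.** *For every $r\ge1$ there is a TELA with three states, $O(r)$ letters and an acceptance condition of length $2r+1$ such that, for all $k$, every equivalent $k$-ambiguous TELA has at least $2^{2^r/(3k)}$ states.*

Hence any translation that produces $2^{\mathrm{poly}(r)}$ states on these inputs has at least $2^r/\mathrm{poly}(r)$ accepting runs on some word. This applies to the limit-deterministic and good-for-MDP constructions of [11], and to every single-exponential replacement for them.

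## 7 Conclusion

We have determined the number of states needed for ambiguity $k$, up to a constant factor in the exponent, for Büchi automata and for TELA in DNF with at most $n$ Inf-atoms per disjunct. As long as there are fewer runs than disjuncts, the main term of the exponent is inversely proportional to $k$, and mixing the sum and product constructions of [11] is optimal. After that point, the exponent decreases only logarithmically in $k$, until $k$ reaches $mn$.

Some questions remain. The constants in our exponents are far apart, and we have not tried to optimize them. The dependence on the number of Inf-atoms is open when that number is much larger than $n$. Finally, the window automata are not limit-deterministic, and we do not know whether bounded ambiguity and the good-for-MDP property can be obtained together at the same cost.

## A Proofs for Sec. 3

**Proof of Lemma 3.2.** "⇐": Every state in the label of a child of $(L,R,i)$ has a predecessor in $R\setminus L$. For the left child, the transition can be chosen in $T_i$. By König's lemma, an accepting branch therefore carries a run that takes a transition in $T_i$ whenever the branch moves left with counter $i$. The counter takes all values in turn, so this run is accepting.

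"⇒": Call a state *good* on level $h$ if the rest of the word is accepted from it. Each level contains a good state. Let $u_h=(L,R,i)$ be the leftmost node of level $h$ with a good state in its label, and let $a$ be the next letter. As $L$ has no good state, $\theta(L,a)$ has no good state on level $h+1$. So all good successors of states in $R\setminus L$ lie in the children of $u_h$, and $u_{h+1}$ is a child of $u_h$.

Suppose that this branch moves only right from level $h$ on. Then its counter $i$ is constant, and none of the sets $M$ along it contains a good state. Take an accepting path from a good state of $u_h$. All its states are good, so it stays in the labels of the branch. It never takes a transition in $T_i$, because such a transition leads into $M$. This contradicts acceptance. ∎

**Proof of Theorem 3.4.** Fix a word. For two nodes on the same level, $(L,R,i)$ is strictly left of $(L',R',i')$ if and only if $R\subseteq L'$. The stored list is updated deterministically. So the runs of $\mathcal W_g$ correspond bijectively to the tuples $\beta_1\le\dots\le\beta_r$ of infinite branches with $r\le g$.

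Call a node a *gap node* if it lies strictly between two consecutive nodes of the window, or if $r<g$ and it lies left of $u_1$. These are the nodes whose labels lie in the sets $D_j\setminus C_j$ of $\Gamma(u)$. Children of gap nodes are gap nodes. Moreover, the children of the nodes between $C_j$ and $D_j$ are the nodes between $\theta(C_j,a)$ and $\theta(D_j,a)$. The stored list thus describes the descendants of the gap nodes at the last breakpoint. By König's lemma, there are infinitely many breakpoints if and only if no infinite branch contains a gap node.

Hence a run is accepting if and only if:

- $\beta_1<\dots<\beta_r$ are consecutive infinite branches;
- $r=g$, or $\beta_1$ is the leftmost infinite branch;
- $\beta_r$ is the only accepting branch among them.

So the accepting runs correspond bijectively to the accepting branches that have no accepting branch among their $g-1$ nearest left neighbours. The leftmost accepting branch is of this kind, and equivalence follows from Lemma 3.2. Two such branches are at least $g$ positions apart, so there are at most $\lceil n/g\rceil$ of them.

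A window of length $r$ is determined by its $r$ counters and the chain $L_1\subseteq R_1\subseteq R_1\cup L_2\subseteq R_2\subseteq\dots\subseteq R_r$ of $2r$ sets. The stored list is also a chain of $2r$ sets. There are $(2r+1)^n$ such chains, which gives the bound on the states. ∎

## B Proofs for Sec. 4

**Proof of Lemma 4.2.** We use induction on the length of the sequence. The claim is trivial for the empty sequence. Let $e=e(s,a)$ and $e'=e(s)$. The word $e$ begins and ends with $e'$, and $e'e'\equiv e'$. Hence $e\equiv ee\equiv e'e\equiv ee'$.

A profile $(p,X,q)$ of $e$ is therefore the profile of a path on $e(e'e)^{N+1}$. Apply the induction hypothesis to each of the $N+1$ displayed factors $e'$. This replaces each of them by $e'e'$ without changing the profile. The middle states are centres of $s$, with cycles inside $X$.

Two of these middle states are equal, say to $r$. Cut the path at these two places. Each of the three parts is labelled by a product of $e$ and $e'$ with at least one factor $e$, so its label is equivalent to $e$. The second part yields a cycle on $e$ at $r$ inside $X$. Hence $r$ is a centre of $(s,a)$. The first two parts together, followed by the third, yield the required path on $ee$. ∎

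**Proof of Lemma 4.4.** A $0$-hidden test is $\varepsilon$-hidden for all $\varepsilon>0$, so we may assume $\varepsilon>0$. Put
$$E=B^\sharp,\qquad H_v=(E\,B_v\,B^{\kappa-1}E)^\sharp .$$
Then $H_v\equiv H_vH_v\equiv EH_vE$. Say that a cycle on $E$ *tolerates* $u\in V$ if its profile is a profile of $H_u$. Every cycle on $E$ tolerates all but at most $\varepsilon|V|$ indices. Indeed, if its first block $B$ can be replaced by $B_u$ with the same profile, then a cycle on $H_u$ can be assembled from the original and the modified cycle.

*One run for each index.* Fix $v$ and an accepting run on $(EH_v)^\omega$. Let $X_v$ be the set of transitions it takes infinitely often. Apply Lemma 4.2, for the one-element sequence $(B)$, to each displayed factor $E$. This gives a run on $E(EH_vE)^\omega$ with the same set $X_v$. Each of its states at a border between these blocks has a cycle on $E$, and from some point on these cycles lie inside $X_v$.

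Let $p_v$ be the first of these states, and let $q_v$ be one that occurs infinitely often. Since $(EH_vE)^i\equiv H_v$ for all $i\ge1$, we obtain:

- a path on $E$ from an initial state to $p_v$, and a cycle on $E$ at $p_v$;
- a path on $H_v$ from $p_v$ to $q_v$;
- a cycle on $H_v$ at $q_v$ with transition set $X_v$;
- a cycle on $E$ at $q_v$ with a transition set $Y_v\subseteq X_v$.

The set $X_v$ is accepting. The set $Y_v$ is not, because $EH_vE^\omega\notin\mathcal L(\mathcal U)$.

*Choosing compatible indices.* Let $C(v)$ be the set of all $u\in V$ for which one of the following fails:

- the $E$-cycle at $p_v$ tolerates $u$;
- the $E$-cycle at $q_v$ tolerates $u$;
- the $E$-cycle at $q_u$ tolerates $v$.

Each condition fails for at most $\varepsilon|V|^2$ pairs $(u,v)$. So the average of $\mu_v=|C(v)|/|V|$ is at most $3\varepsilon$.

Draw an infinite sequence of independent uniform elements of $V$, and keep a term $v$ if no earlier term lies in $C(v)$. By convexity, the expected number of kept terms is
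$$\frac1{|V|}\sum_{v}\sum_{i\ge0}(1-\mu_v)^i=\frac1{|V|}\sum_v\frac1{\mu_v}\ \ge\ \frac1{3\varepsilon},$$
where $1/0=\infty$. Hence there are $v_1,\dots,v_r$ with $r\ge1/(3\varepsilon)$ and $v_i\notin C(v_j)$ for all $i<j$.

*Combining the runs.* For each $j\le r$ we define a run $\rho_j$ on $E(H_{v_1}\cdots H_{v_r})^\omega$. It goes to $p_{v_j}$, cycles there on $H_{v_1},\dots,H_{v_{j-1}}$, and moves to $q_{v_j}$ on $H_{v_j}$. From then on it cycles at $q_{v_j}$, with transition set $X_{v_j}$ on the $j$-th block of each period and $Y_{v_j}$ on all other blocks. This run is accepting.

Let $i\ne j$. On the $j$-th block of any period after the first, $\rho_j$ uses an accepting set of transitions and $\rho_i$ does not. So the runs are distinct, and $r\le k$. If $q_{v_i}=q_{v_j}$, then $\rho_j$ could take the cycle of $\rho_i$ on any one of these blocks, which would give infinitely many accepting runs. So the states $q_{v_j}$ are distinct, and $r\le N$. ∎

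**Proof of Proposition 4.6.** Name $2^b-1$ states of $\mathcal A_{n,m}$ as $z_1,\dots,z_{2^b-1}$, and let $Y$ be the set of the other states. Put $d=mb|Y|$. We cut each $\pi\in\{0,1\}^d$ into blocks of $b$ bits, one for each pair $(y,j)\in Y\times[m]$. Let $\pi(y,j)$ be the number written in that block, most significant bit first.

Consider a position $i$ in the block of $(y,j)$. Let $t$ be the $b$-bit number formed by the bits of this block before position $i$, followed by a one and then zeros. Define
$$a_i=\langle z_t\to y\rangle_j\ \text{ if }\pi_i=0,\qquad a_i=\langle y\to z_t\rangle_j\ \text{ if }\pi_i=1,$$
and let $\bar a_i$ be the other of these two letters. We have $t>\pi(y,j)$ in the first case and $t\le\pi(y,j)$ in the second. The letter $a_i$ depends only on $\pi_1,\dots,\pi_i$. Put
$$e_\pi=e(a_1,\dots,a_d),\qquad h_{\pi,i}=e(a_1,\dots,a_{i-1},\bar a_i).$$
Let $B$ be the concatenation of all words $e_\pi$, each followed by letters that clear $Y$. For $(\pi,i)\in V=\{0,1\}^d\times[d]$, let $B_{\pi,i}$ arise from $B$ by replacing $e_\pi$ with $e_\pi h_{\pi,i}e_\pi$.

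*This is a test.* Whenever $Y$ has been cleared, a run is in some state $z_t$. A $j$-path on $e_\pi$ can enter $y$ only from an index above $\pi(y,j)$, and can leave it only to an index at most $\pi(y,j)$. So every excursion into $Y$ lowers the index, and no word ending in $B^\omega$ is accepted.

On the other hand, $e_\pi h_{\pi,i}e_\pi$ contains $\langle z_t\to y\rangle_j$ before $\langle y\to z_t\rangle_j$, where $t,y,j$ belong to position $i$. The run that waits in $z_t$ and makes this excursion in every block $B_{\pi,i}$ is accepting.

*The test is hidden.* Fix a path of $\mathcal U$ on $B$ with transition set $X$. Lemma 4.2 gives a centre $r(\pi)$ for each factor $e_\pi$, with cycles inside $X$. Call $(\pi,i)$ *free* if some $\pi'$ with $r(\pi')=r(\pi)$ first differs from $\pi$ at position $i$. In that case $h_{\pi,i}$ is the nested word of a prefix of the sequence for $\pi'$. So $r(\pi)$ has a cycle on $h_{\pi,i}$ inside $X$. Inserting this cycle gives a path on $B_{\pi,i}$ with the same profile as the path on $B$.

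Now let $\pi$ be uniformly random, and write $\mathrm H$ for entropy. If $(\pi,i)$ is not free, then $\pi_i$ is determined by $r(\pi)$ and $\pi_1,\dots,\pi_{i-1}$. Therefore
$$d-\log N\ \le\ \mathrm H\big(\pi\mid r(\pi)\big)=\sum_{i\le d}\mathrm H\big(\pi_i\mid r(\pi),\pi_1,\dots,\pi_{i-1}\big)\ \le\ \sum_{i\le d}\Pr[(\pi,i)\text{ is free}].$$
So the test is $(\log N)/d$-hidden, and Lemma 4.4 gives the claim. ∎

## C Proofs for Sec. 5

**Proof of Lemma 5.2.** Every state of $\mathcal U$ lies on an accepting run. So at most $k$ finite paths share their label and both endpoints.

If $(p,q)\in\mathrm{rel}(f)$ for distinct $p,q\in F$, then $f^{k+1}$ labels $k+1$ different paths from $p$ to $q$. Hence the restriction of $\mathrm{rel}(f)$ to $F$ is the identity.

By Lemma 4.2, every pair in $\mathrm{rel}(f)$ is joined by a path on $ff$ whose middle state is in $F$. For $\gamma,\gamma'\in G$ we have $\gamma\gamma'=\gamma\iota\gamma'$, $\gamma\iota=\gamma$ and $\iota\gamma'=\gamma'$. So every pair in the relation of $\gamma\gamma'$ factors through a state of $F$ into a pair of $\gamma$ and a pair of $\gamma'$. Restriction to $F$ is therefore a homomorphism from $G$ to the monoid of relations on $F$, and it maps $\iota$ to the identity. Its images are invertible relations, that is, permutations.

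Finally, suppose that two paths on $fwf$ lead from $p$ to $p\cdot\widehat w$. Extend both by the same path back to $p$, which exists because $\widehat w$ has an inverse. We get two cycles at $p$ on the same word $u$, and thus $2^k>k$ cycles on $u^k$. This is impossible. ∎

**Proof of Lemma 5.3.** Let $D$ be the largest number of tracks followed by one orbit, with $D=0$ if $F$ is empty. We construct a $D/(mK)$-hidden test. Lemma 4.4 then gives $D\ge mK/(3k)$.

Fix a track $\tau$. Call a normal subgroup of $G$ *full* if $\mathrm{val}_\tau$ maps it onto $A_5$. The group $G$ itself is full. If an orbit does not follow $\tau$, then the kernel of the action on it has a nontrivial normal image in $A_5$. This kernel is full because $A_5$ is simple. The intersection of two full subgroups contains their commutator subgroup, so it is full because $[A_5,A_5]=A_5$.

Hence there is a valid word $w_\tau$ such that $\mathrm{val}_\tau(\widehat{w_\tau})$ moves the point $1$, while $\widehat{w_\tau}$ fixes pointwise every orbit that does not follow $\tau$. Put
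$$u=f\prod_\tau(w_\tau f)^{|G|},$$
and let $u_\tau$ arise from $u$ by raising the exponent for $\tau$ to $|G|+1$. The value of $u$ is trivial, and $u_\tau$ has the same value as $w_\tau$.

Let the word $\mathit{open}$ list all letters $\langle z_t\to x_{t,1}\rangle_j$. Let $\mathit{close}$ list all letters $\langle x_{t,a}\to z_t\rangle_j$ with $a\ne1$, and then clear all states other than the $z_t$. Define
$$B=\mathit{open}\cdot u\cdot\mathit{close},\qquad B_\tau=\mathit{open}\cdot u_\tau\cdot\mathit{close}.$$

*This is a test.* After each block, a run of $\mathcal A_{n,m}$ is in some state $z_t$. A $j$-path on $B$ that leaves $z_t$ enters $x_{t,1}$. After $u$ it is either in $x_{t,1}$, where it is cleared, or in a state $x_{t',a}$ with $t'<t$. So every excursion lowers the index, and no word ending in $B^\omega$ is accepted. For $\tau=(j,t)$, some $j$-path on $B_\tau$ leads from $z_t$ through $x_{t,1}$ and a state $x_{t,a}$ with $a\ne1$ back to $z_t$. Repeating it in every block $B_\tau$ gives an accepting run.

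*The test is hidden.* Fix a path of $\mathcal U$ on $B$. Use Lemma 4.2 to replace each displayed factor $f$ of $u$ by $ff$, with middle state in $F$. Consecutive middle states are joined by paths on words $fw_\tau f$, so they all lie in one orbit $O$.

If $O$ does not follow $\tau$, then each segment on $fw_\tau f$ is a cycle. Repeating one such segment leaves the profile unchanged. Since $ff\equiv f$, the new label is equivalent to $B_\tau$. This works for all but at most $D$ of the $mK$ tracks. ∎

**Proof of Lemma 5.4.** Write $\mathrm{supp}(\gamma)$ for the set of states in $O$ that $\gamma$ moves. Choose $\gamma$ with $\mathrm{val}_\tau(\gamma)\neq1$ such that $s=|\mathrm{supp}(\gamma)|$ is minimal. As $O$ follows $\tau$, we have $s>0$. Suppose that $s\le|O|/4$.

Let $\eta\in G$ be uniformly random, and put $\gamma'=\eta^{-1}\gamma\eta$ and $Z=\mathrm{supp}(\gamma)\cap\mathrm{supp}(\gamma')$. As $G$ is transitive on $O$, the expected size of $Z$ is $s^2/|O|\le s/4$.

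The element $\mathrm{val}_\tau(\gamma')$ is uniform in the conjugacy class of $\mathrm{val}_\tau(\gamma)$. The nontrivial classes of $A_5$ have $15$, $20$, $12$ and $12$ elements, and a member commutes with $3$, $2$, $2$ and $2$ elements of its own class, respectively. So the two values fail to commute with probability at least $4/5$. Hence there is an $\eta$ for which they do not commute and $|Z|\le\frac54\cdot\frac s4$.

For this $\eta$, the commutator $\gamma^{-1}\gamma'^{-1}\gamma\gamma'$ has a nontrivial value on $\tau$. It fixes every $p\in O$ outside $Z\cup Z\gamma\cup Z\gamma'$:

- if $\gamma$ moves $p$, then $\gamma'$ fixes $p$ and $p\gamma^{-1}$;
- if $\gamma'$ moves $p$, then $\gamma$ fixes $p$ and $p\gamma'^{-1}$;
- otherwise both fix $p$.

So the commutator moves at most $3|Z|\le\frac{15}{16}s$ states of $O$. This contradicts the choice of $\gamma$. ∎

**Proof of Lemma 5.5.** Let $O$ follow the distinct tracks $\tau_\nu=(j_\nu,t_\nu)$ for $\nu\in[g]$, numbered so that $t_1\le\dots\le t_g$. Suppose that $N<g^{c/32}/2^c$. Fix $\zeta\in A_5\setminus\{1\}$. For $i\in[c]$, $\nu\in[g]$ and $\sigma\in A_5$ define the words
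$$\mathit{in}(i,\nu,\sigma)=\prod_{a\le5}\langle x_{t_\nu,a}\to y_{i,a\sigma}\rangle_{j_\nu},\qquad \mathit{out}(i,\nu)=\prod_{a\le5}\langle y_{i,a}\to x'_{t_\nu,a}\rangle_{j_\nu}.$$

*Step 1: assigning registers to tracks.* Let $\pi\in[g]^c$. Call a position $i$ *twisted* if $\pi_i$ occurs an odd number of times among $\pi_1,\dots,\pi_{i-1}$. Put $\sigma_i=\zeta$ if $i$ is twisted, and $\sigma_i=1$ otherwise. Let $s_\pi$ be the sequence of words with $c$ parts whose $i$-th part is
$$\mathit{out}(i,1),\ \dots,\ \mathit{out}(i,\pi_i-1),\ \mathit{in}(i,\pi_i,\sigma_i).$$
Let $s_{\pi,i}$ consist of the first $i-1$ parts, followed by $\mathit{out}(i,1),\dots,\mathit{out}(i,\pi_i)$. If $\pi'$ agrees with $\pi$ before position $i$ and $\pi'_i>\pi_i$, then $s_{\pi,i}$ is a prefix of $s_{\pi'}$.

Say that a centre $r$ of $s_\pi$ is *blocked at $i$* if it has no cycle on $e(s_{\pi,i})$. In that case $\pi_i$ is the largest value of $\pi_i'$ among all $\pi'$ that agree with $\pi$ before $i$ and for which $r$ is a centre of $s_{\pi'}$. So $\pi$ can be recovered from $r$, the set of blocked positions, and the entries at the other positions.

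It follows that at most $N\,2^cg^{c-c/32}<g^c$ sequences $\pi$ have a centre that is blocked at $c/32$ or more positions. We fix a $\pi$ for which every centre is blocked at fewer than $c/32$ positions, and write $e=e(s_\pi)$ and $h_i=e(s_{\pi,i})$.

Pair each twisted position with the last earlier position that has the same entry. That position is untwisted. Let $P$ be the set of untwisted positions that have a partner, and let $i^*$ be the partner of $i\in P$. At most $g$ positions are unpaired, so $|P|\ge(c-g)/2\ge c/4$. Put $J=\{\pi_i\mid i\in P\}$.

*Step 2: valid words.* Let the word $\mathit{rest}$ list the letters $\langle x_{t,a}\to x'_{t,a}\rangle_j$ for all $a$ and all tracks $(j,t)$ outside $\{\tau_\nu\mid\nu\in J\}$. For a list $\lambda=(i_1,\dots,i_d)$ of positions put
$$W(\lambda)=e\,h_{i_1}\,e\,h_{i_2}\cdots e\,h_{i_d}\,e\cdot\mathit{rest}\cdot\mathit{back}.$$

**Claim.** Suppose that $\{\pi_i\mid i\in\lambda\}=J$, and that positions in $\lambda$ with the same entry $\pi_i$ have the same $\sigma_i$. Then $W(\lambda)$ is valid. Its value is $\sigma_i$ on $\tau_{\pi_i}$ for $i\in\lambda$, and $1$ on all other tracks.

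To see this, consider a $j$-path from $x_{t,a}$. It must reach a primed state before $\mathit{back}$, either through $\mathit{rest}$ or through a register $i$. It can enter register $i$ only if $\tau_{\pi_i}=(j,t)$. It then leaves through some $\mathit{out}(i,\nu)$ with $j_\nu=j$ and $\nu\le\pi_i$. If $\nu<\pi_i$, then $t_\nu<t$, because distinct tracks of the same colour have distinct second components. The word $\mathit{out}(i,\pi_i)$ occurs only in $h_i$. If $i\in\lambda$, then $\mathit{in}(i,\pi_i,\sigma_i)$ precedes it in the first factor $e$, and the two together lead from $x_{t,a}$ to $x'_{t,a\sigma_i}$. This proves the claim.

*Step 3: exchanging a register.* For each $\nu\in J$ choose a uniform element of $\{i'\in P\mid\pi_{i'}=\nu\}$. Choose one further uniform element $i\in P$, and let $\tilde\imath$ be the element that was chosen for $\nu=\pi_i$. All choices are independent. Arrange the $|J|+1$ chosen elements in a uniformly random order to form a list $\lambda^+$. We regard $i$ and $\tilde\imath$ as different entries even when they are the same position. From $\lambda^+$ we obtain three lists:

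- $\lambda$, by deleting the entry $i$;
- $\tilde\lambda$, by deleting the entry $\tilde\imath$;
- $\lambda^*$, by deleting the entry $\tilde\imath$ and replacing the entry $i$ with $i^*$.

By the claim, all four lists give valid words. The word $W(\lambda^*)$ has value $\zeta$ on $\tau_{\pi_i}$, and the other three have trivial value.

The experiment has two properties. First, given $\lambda$ and the place from which $i$ was deleted, $i$ is uniform in $P$. Second, given $\pi_i$, the entries $i$ and $\tilde\imath$ are independent and identically distributed. So exchanging their roles preserves the distribution.

Fix $p\in O$. For each possible list $\lambda$, take the path on $fW(\lambda)f$ from $p$ into $F$, and use Lemma 4.2 to fix a centre for each displayed factor $e$. These choices depend only on $p$ and the list. Let $r$ be the centre for $\lambda$ at the place from which $i$ was deleted. Let $\tilde r$ be the centre for $\tilde\lambda$ at the place from which $\tilde\imath$ was deleted.

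The pairs $\{i,i^*\}$ are disjoint. So $r$ is blocked at $i$ or at $i^*$ with probability at most $(c/32)/(c/4)=1/8$. By symmetry, $\tilde r$ is blocked at $\tilde\imath$ with probability at most $1/8$.

Suppose that neither event occurs. Inserting a cycle on $h_i$ at $r$ gives a path on $fW(\lambda^+)f$ from $p$ to $p\cdot\widehat{W(\lambda)}$. Inserting a cycle on $h_{\tilde\imath}$ at $\tilde r$ gives a path on the same word from $p$ into $F$. By Lemma 5.2 these two paths are equal. So in this one path, the segment for the entry $i$ is a cycle at $r$, and the segment for the entry $\tilde\imath$ is also a cycle.

Replace the first cycle by a cycle on $h_{i^*}$ at $r$, and delete the second. Since $ee\equiv e$, we obtain a path on $fW(\lambda^*)f$ with the same endpoints. Therefore
$$\Pr\Big[\,p\cdot\widehat{W(\lambda^*)}=p\cdot\widehat{W(\lambda)}\,\Big]\ \ge\ \tfrac34\qquad\text{for every }p\in O.$$

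*Step 4: the contradiction.* By averaging, there is an outcome for which this equality holds for at least three quarters of the states in $O$. The element $\widehat{W(\lambda^*)}\cdot\widehat{W(\lambda)}^{-1}$ of $G$ then moves at most $|O|/4$ states of $O$. Its value on $\tau_{\pi_i}$ is $\zeta\ne1$, and $O$ follows this track. This contradicts Lemma 5.4. ∎

## D Proofs for Sec. 6

We use Leung's theorem [15]: for every $n$ there is an NFA with $n$ states over two letters such that every equivalent polynomially ambiguous NFA, and in particular every $k$-ambiguous one, has at least $2^n-1$ states.

**Proof of Theorem 6.1.** *Upper bounds.* For $k\le m$ use Prop. 3.1 with $\ell\le n$. For $k\ge m$ use Cor. 3.5, where $g\le2n$ and $g\le4mn/k+1$. Distinguishing $g\le\sqrt n$ from $g>\sqrt n$ shows that $g\log n=O(n\log(2g))$. So the logarithm of the number of states is $O(\log m+n\log(2g))$, as required.

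*Lower bounds.* Put $S=S(n,m,k)$. Apply Prop. 4.6 with $b=\lfloor\log(n/2+1)\rfloor$. Then $b\ge1$, $b=\Omega(\log n)$ and $n-2^b+1\ge n/2$. We obtain $S\ge2$, $3S^2\ge m$ and $3k\log S\ge mbn/2$. Hence
$$\log S=\Omega\big(1+\log m+\tfrac mk\,n\log n\big),$$
which settles the first range.

Next we adapt the reduction of [17]. Let $R$ be the language of Leung's NFA with $n-1$ states, and let $\#$ be a new letter. The language $R\,\#^\omega$ has a Büchi automaton with $n$ states. Given a $k$-ambiguous TELA for it, declare final the states from which $\#^\omega$ is accepted, and delete the $\#$-transitions. The result is a $k$-ambiguous NFA for $R$, and one more state suffices to give it a single initial state. So $S\ge2^{n-1}-2$. Together with $S\ge2$ this gives $\log S=\Omega(n)$, which settles the third range.

Finally let $m\le k\le mn$. If $n<22$, then $n\log(2mn/k)$ is bounded and there is nothing more to prove. Otherwise the number $g$ in Thm. 5.6 is $\Omega(mn/k)$, because $mn/k\le n$. So $\log S\ge\Omega(n\log(2mn/k))-O(n)$. The negative term is absorbed by the bound $\log S=\Omega(n)$. ∎

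Both corollaries use the following change of alphabet.

**Lemma D.1.** *Let $\varphi$ map each letter of $\Sigma$ to a nonempty word over $\Sigma'$. If $L'\subseteq\Sigma'^\omega$ has a $k$-ambiguous TELA with $N$ states, then so does $\varphi^{-1}(L')$.*

*Proof.* Keep the states, and introduce one $a$-transition for each path on $\varphi(a)$. In the acceptance condition, replace each set $T$ by the set of new transitions whose paths meet $T$. The accepting runs on $w$ then correspond bijectively to the old accepting runs on $\varphi(w)$. ∎

**Proof of Corollary 6.2.** For the upper bound use Thm. 3.4 with $\ell=1$ and $g=\lceil n/k\rceil$. The condition of $\mathcal W_g$ has the form $\mathrm{Fin}(T_0)\wedge\mathrm{Inf}(T_1)\wedge\mathrm{Inf}(T_2)$. Add a copy without the transitions of $T_0$, in which a deterministic one-bit counter turns the two Inf-atoms into one. Only this copy has accepting transitions. A run may start in it, or enter it on a transition of $T_0$, in both cases with the counter at zero. Each accepting run of $\mathcal W_g$ gives exactly one new accepting run, which enters the copy on its last transition in $T_0$, or starts there if it has none. The number of states triples.

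For the lower bound, the proof of Thm. 6.1 with $m=1$ uses an automaton over three letters and the automaton $\mathcal A_{n,1}$. Let the states of $\mathcal A_{n,1}$ be $[n]$. Consider the Büchi automaton on the same states with the letters $\langle1\to2\rangle_1$ and $\langle1\rangle$, and two further letters that act as generators of the symmetric group on $[n]$. Its only accepting transition is the coloured one. Conjugating the first two letters by suitable permutations simulates every letter of $\mathcal A_{n,1}$, so Lemma D.1 applies. ∎

**Proof of Corollary 6.3.** Let $m=2^r$, and identify each colour with a string $j\in\{0,1\}^r$. By Prop. 4.6 with $n=2$ and $b=1$, every $k$-ambiguous TELA for $\mathcal L(\mathcal A_{2,m})$ has at least $2^{m/(3k)}$ states.

Let $\mathcal A'$ have the states $1,2,3$, of which $1$ and $2$ are initial. Its letters are $\langle p\to q\rangle$ and $\langle p\rangle$, defined as before but without colours, and letters $\mu_{i,\beta}$ for $i\in[r]$ and $\beta\in\{0,1\}$, which have a self-loop at every state. Let $T_{i,\beta}$ contain only the self-loop at state $3$ on $\mu_{i,\beta}$, and let $T$ contain all transitions that are not self-loops. The acceptance condition is
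$$\mathrm{Inf}(T)\wedge\bigwedge_{i\le r}\big(\mathrm{Fin}(T_{i,0})\vee\mathrm{Fin}(T_{i,1})\big).$$
For $p,q\in\{1,2\}$ put $\varphi(\langle p\rangle)=\langle p\rangle$ and
$$\varphi(\langle p\to q\rangle_j)=\langle p\to3\rangle\,\mu_{1,j_1}\cdots\mu_{r,j_r}\,\langle3\to q\rangle\,\langle3\rangle .$$
The runs of $\mathcal A_{2,m}$ on $w$ correspond to the runs of $\mathcal A'$ on $\varphi(w)$. The run of $\mathcal A'$ is accepting exactly if the run of $\mathcal A_{2,m}$ takes infinitely many coloured transitions and the colours it sees infinitely often agree in every bit. Hence $\varphi^{-1}(\mathcal L(\mathcal A'))=\mathcal L(\mathcal A_{2,m})$, and Lemma D.1 gives the claim. ∎
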